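\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\KKK}{\mathsf{K}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

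\title{\bf Tensor kernels of arbitrary order:\\ subpolynomial simulation and an infinite hierarchy.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a support vector machine can gain by replacing its matrix kernel with a tensor kernel. We allow every tensor kernel whose associated form is convex, which is the full scope of the tensorial kernel trick. We prove that a class of concepts on $N$ points that has constant margin for a kernel of order $m$ has margin at least $\exp(-O((\log N)^{1-1/\kappa_m}))$ for some matrix kernel, where $\kappa_m$ is explicit and at most $4(\log_2 m)^2$ when $m$ is a power of two. Moreover, every margin bound for matrix kernels that is exponentially small in the input length $\log N$ carries over to every fixed order. Conversely, for each $m=2^s$ we construct kernels with constant margin on classes where all matrix kernels have margin at most $\exp(-\Omega((\log N)^{1-1/s}))$. Together the two results show that tensor kernels form an infinite hierarchy: every order is surpassed by a higher one, by a factor superpolynomial in the input length, and no fixed order gives an exponential advantage.
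\end{abstract}

\section{Introduction}

A kernel machine learns a class of concepts from few examples when some kernel separates all the concepts with a large margin \cite{SteChi}. The best margin over all positive definite kernels is therefore a basic measure of what such machines can do. It can be exponentially small in the length of the input, even for very simple classes \cite{BES,LMSS,LS}. This limitation is one reason to learn in Banach spaces of functions \cite{XuYe,ZXZ}, where the usual kernel trick is no longer available.

Salzo and Suykens \cite{SS} recovered the kernel trick by letting the kernel depend on an even number $m$ of points. The dual of the regularized problem then involves a convex form of degree $m$, and the estimator is a finite sum of kernel values. Their kernels come from dictionaries with $\ell^{m/(m-1)}$ regularization, and algorithms for them are given in \cite{SSR}. The duality argument only needs the convexity of the form, and Ye \cite{Ye} has taken strict convexity as the definition of a strictly positive definite multi-kernel. The corresponding feature spaces are the spaces with polynomial norms \cite{AKH,Rez}. A Gram tensor on $n$ examples has $n^m$ entries, so one wants to know what this cost buys. Can tensor kernels overcome the exponential limitations of matrix kernels? Does raising the order keep adding power, or is some order enough?

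Earlier results on margins in Banach spaces do not decide these questions. For $\ell^r$ spaces, and more generally for interpolation spaces with a Hilbertian endpoint, Pisier's theory \cite{Pis10} ties the margin polynomially to the Hilbertian one. It does not cover general polynomial norms. Ashlagi, Livni, Moran and Waknine \cite{ALMW} show that some margin problems cannot be linearized in any Banach space. The closest construction to ours is due to Cheng and Wang \cite{CW}, who glue energies defined on rooted trees into a superreflexive norm that coarsely contains expanders of large girth. Their norm is not given by a polynomial, so it does not provide a tensor kernel, and it requires a girth exponential in a power of the degree.

In this work we answer both questions. We first prove that, for every even $m$, a class on $N$ points whose best matrix-kernel margin is $N^{-\epsilon}$ has margin at most $CN^{-c\epsilon^{\kappa_m}}$ for all tensor kernels of order $m$. The main difficulty is that a convex form of high degree may have a degenerate Hessian, so that no Hilbert seminorm derived from it detects the data. We overcome this by extracting from the kernel an almost convex form for each even divisor of $m$. We then show, one degree after another, that all these forms are small on a suitable distribution of examples.

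Next, we show how to double the order of a kernel on a graph of large girth while raising its margin to a small power. Iterating this operation proves that the exponent $\kappa_m$ cannot be replaced by any number smaller than $\log_2 m$ when $m$ is a power of two. Combined with the first result, this shows that no order can simulate all the others.

Section~\ref{sec:basic} collects notation and known facts. Section~\ref{sec:main} introduces convex tensor kernels and states the results. The simulation theorem is proved in Section~\ref{sec:upper}, and the kernels on graphs are built in Section~\ref{sec:lower}, with two estimates deferred to the appendix. Section~\ref{sec:con} concludes.

\section{Definitions and basic facts}
\label{sec:basic}

Vector spaces are real and finite dimensional. A \emph{form} of degree $j$ is a homogeneous polynomial $P$ of degree $j$. Its \emph{polar} is the symmetric $j$-linear map $T$ such that $P(u)=T(u,\dots,u)$. Exponents denote repeated arguments, as in $T(u^{j-2},z^2)$. The norm of a multilinear map is its supremum over arguments in the unit ball. By polarization, for a symmetric map this norm is at most $j^j/j!$ times the supremum of $\abs{T(u^j)}$ on the unit ball. The symbols $\varepsilon_l$ denote independent uniform signs. The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$, depend only on the order $m$ under discussion.

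\begin{fact}[Polynomial norms \cite{AKH,Rez}]
\label{f:norm}
Let $P$ be a convex form of even degree $j\geq 2$ with polar $T$. Then $P^{1/j}$ is a seminorm, $T(u^{j-2},z^2)\geq 0$ for all $u$ and $z$, and
\[
\abs{T(u_1,\dots,u_j)}\leq \frac{j^j}{j!}\,P(u_1)^{1/j}\cdots P(u_j)^{1/j}.
\]
\end{fact}

\begin{fact}[Averaging over signs]
\label{f:signs}
Let $R$ be $b$-linear, with $b\geq 2$, and let $u_1,\dots,u_n$ be vectors. There exist random vectors $S_1,\dots,S_b$, each distributed as $\sum_l\varepsilon_lu_l$, such that
\[
\sum_{l=1}^n\abs{R(u_l^b)}=\EE\, R(S_1,\dots,S_b).
\]
\end{fact}

To see this standard identity, use independent signs in $S_1,\dots,S_{b-1}$. In $S_b$, give $u_l$ the product of its previous $b-1$ signs and of the sign of $R(u_l^b)$, taken to be $1$ if this number vanishes. All off-diagonal terms then have mean zero.

\begin{fact}[Ramanujan graphs \cite{LPS}]
\label{f:lps}
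Let $d-1$ be a prime congruent to $1$ modulo $4$ and let $k\geq 2$ be an integer. There is a $d$-regular bipartite graph of girth greater than $4k$ with $N$ vertices on each side, where $d^k\leq N\leq d^{7k}$, whose biadjacency matrix has second singular value at most $2\sqrt{d}$.
\end{fact}

This is the graph $X^{p,q}$ of \cite{LPS}, or its bipartite double cover if it is not bipartite, for $p=d-1$ and a prime $q\equiv 1\pmod 4$ with $p^{2k}<q\leq 2p^{2k}$. It has $N=q(q^2-1)/2$ and girth at least $2\log_pq$.

\section{Convex tensor kernels and their margins}
\label{sec:main}

Let $\XC$ be an input space with $N\geq 2$ points and let $m\geq 2$ be even. A \emph{tensor kernel of order $m$} is a symmetric function $K\colon\XC^m\to\R$ such that the form
\[
\KKK[u]=\sum_{x_1,\dots,x_m\in\XC}K(x_1,\dots,x_m)\,u_{x_1}\cdots u_{x_m}\qquad(u\in\R^\XC)
\]
is convex. It is \emph{normalized} if $K(x,\dots,x)\leq 1$ for every $x$. The kernels of order two are the usual positive definite kernels, which we call \emph{matrix kernels}. The \emph{dictionary kernels} $\sum_l\phi_l(x_1)\cdots\phi_l(x_m)$ of \cite{SS} are tensor kernels of order $m$.

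By Fact~\ref{f:norm}, $\KKK^{1/m}$ is a seminorm. Let $E$ be the normed space obtained by dividing out its null space, and let $\Phi(x)\in E$ be the class of the coordinate vector $\delta_x$. Then $E^*$ is the reproducing kernel Banach space of the functions $f\colon\XC\to\R$ for which
\[
\norm{f}_K=\sup\Big\{\sum_{x}f(x)u_x~\Big\vert~\KKK[u]\leq 1\Big\}<+\infty .
\]

\begin{remark}\
\begin{enumerate}[$(i)$]
\item Let $r=m/(m-1)$. The conjugate of $\frac1r\norm{\cdot}_K^r$ is $\frac1m\KKK$. Hence, by \cite[Theorem~3.1]{SS}, the dual of support vector regression with this regularizer involves only the values of $K$ at the data, and the estimator is a multiple of $\sum K(x_{i_1},\dots,x_{i_{m-1}},\cdot)u_{i_1}\cdots u_{i_{m-1}}$, up to the offset. Since conjugate functions are convex, no other forms can arise in this way.
\item If $K$ is normalized, expanding the $m$-th power gives $\EE\norm{\sum_{l\leq n}\varepsilon_l\Phi(x_l)}^m\leq Cn^{m/2}$. Thus the unit ball of $E^*$ has Rademacher complexity $O(n^{-1/2})$, and the margin controls the sample size as it does for matrix kernels.
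\end{enumerate}
\end{remark}

A \emph{class} is a nonempty set $\CC$ of nonzero functions $h\colon\XC\to\{-1,0,1\}$, called \emph{concepts}. The value $0$ means that no label is prescribed. A normalized kernel $K$ \emph{has margin $\gamma$} on $\CC$ if for every $h\in\CC$ there is a function $f_h$ such that
\[
\norm{f_h}_K\leq 1\qquad\text{and}\qquad h(x)f_h(x)\geq\gamma\quad\text{whenever } h(x)\neq 0 .
\]
We denote by $\gamma_m(\CC)$ the supremum of the margins of normalized kernels of order $m$. The identity kernel shows that $\gamma_2(\CC)\geq N^{-1/2}$. Taking powers of $\KKK$ shows that $\gamma_m(\CC)\leq\gamma_{m'}(\CC)\leq 1$ when $m$ divides $m'$. We set
\begin{equation}
\label{e:kappa}
\kappa_m=1+6\sum_{i\mid m,\ i\text{ even},\ i\geq 4}\log_2 i .
\end{equation}
Thus $\kappa_{2^s}\leq 4s^2$, and $\kappa_m=m^{o(1)}$ in general.

\begin{theorem}[Simulation]
\label{t:upper}
Let $m\geq 4$ be even, let $\CC$ be a class on $N$ points, and write $\gamma_2(\CC)=N^{-\epsilon}$. Then
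\begin{equation}
\label{e:upper}
\gamma_m(\CC)\leq C\,N^{-c\,\epsilon^{\kappa_m}}.
\end{equation}
Consequently,
\begin{equation}
\label{e:upper2}
\log\frac1{\gamma_2(\CC)}\leq C(\log N)^{1-1/\kappa_m}\Big(\log\frac2{\gamma_m(\CC)}\Big)^{1/\kappa_m}.
\end{equation}
\end{theorem}

\begin{theorem}[Separation]
\label{t:lower}
Let $m=2^s$ with $s\geq 2$. For infinitely many $N$ there exist a class $\CC_N\subset\{-1,1\}^\XC$ on $N$ points and a normalized tensor kernel $K$ of order $m$ such that $\norm{h}_K\leq C$ for every $h\in\CC_N$, and
\[
\gamma_m(\CC_N)\geq c,\qquad \gamma_2(\CC_N)\leq\exp\big(-c(\log N)^{1-1/s}\big).
\]
\end{theorem}

\begin{corollary}[The hierarchy is infinite]
\label{c:hier}
Let $m$ be even, let $\kappa=\max\{\kappa_2,\kappa_4,\dots,\kappa_m\}$, and let $s>\kappa$ be an integer. There are classes $\CC_N$, for infinitely many $N$, such that
\[
\gamma_{2^s}(\CC_N)\geq c\qquad\text{and}\qquad
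\max_{j\leq m,\ j\text{ even}}\gamma_j(\CC_N)\leq C\exp\big(-c(\log N)^{1-\kappa/s}\big),
\]
with constants depending only on $m$ and $s$.
\end{corollary}
\begin{proof}
The classes of Theorem~\ref{t:lower} have $\epsilon\geq c(\log N)^{-1/s}$. Apply \eqref{e:upper} to each order $j\leq m$; for $j=2$ it holds trivially.
\end{proof}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item For $m=2^s$, the best exponent that can replace $\kappa_m$ in Theorem~\ref{t:upper} lies between $s$ and $4s^2$.
\item The number of concepts does not enter Theorem~\ref{t:upper}. Given a normalized kernel $K$ and a fixed $\gamma>0$, we may apply it to all nonzero concepts $\sign(f)1_{\{\abs f\geq\gamma\}}$ with $\norm f_K\leq1$. Hence a single matrix kernel reproduces, with margin $N^{-o(1)}$, every decision that $K$ makes with margin $\gamma$.
\item Corollary~\ref{c:hier} also separates regression models. The kernel of order $2^s$ fits every concept exactly with bounded norm. A normalized kernel of order $j$ needs norm at least $(1-\varepsilon)/\gamma_j(\CC_N)$ to fit some concept within a tube of half-width $\varepsilon<1$.
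\end{enumerate}
\end{remark}

\begin{example}
\label{ex:graph}
Let $G$ be a $d$-regular bipartite graph whose sides $\XC$ and $\LC$ have $N\geq 2d$ vertices each, and let $\varsigma$ be the second singular value of its biadjacency matrix. We call the vertices in $\LC$ \emph{lines} and identify each line $\ell$ with its set of neighbors. Let $\CC_G$ consist of the concepts $h_\ell=2\cdot 1_\ell-1$. Then
\begin{equation}
\label{e:spectral}
\gamma_2(\CC_G)\leq\varsigma/d .
\end{equation}
Indeed, for vectors in a Hilbert unit ball, the means of $\pair{f_\ell}{\Phi(x)}$ over edges and over all pairs differ by at most $\varsigma/d$. A margin $\gamma$ forces them to differ by at least $2\gamma(1-d/N)\geq\gamma$.

For a projective plane of order $q$ we have $N=q^2+q+1$, $d=q+1$ and $\varsigma=\sqrt q$. Theorem~\ref{t:upper} then gives $\gamma_m(\CC_G)\leq CN^{-c}$ for every $m$. This class is learned online with two mistakes, by predicting $-1$ until two points of the line have been seen. Nevertheless its margin is exponentially small in the input length for every fixed order.
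\end{example}

\section{Simulation by matrix kernels}
\label{sec:upper}

In this section we prove Theorem~\ref{t:upper}. We fix a class $\CC$ with $\gamma_2(\CC)=N^{-\epsilon}$. The case $\epsilon=0$ is trivial, so we assume that $0<\epsilon\leq1/2$.

\subsection{A hard distribution that mixes quickly}

A random pair $(H,X)$ in $\CC\times\XC$ defines a Markov chain $Z_0,Z_1,\dots$ that alternates between concepts and points. It starts at $(Z_0,Z_1)=(H,X)$ and moves according to the conditional laws of $H$ given $X$ and of $X$ given $H$. The chain is reversible: given $Z_t$, the variables $Z_0$ and $Z_{2t}$ are independent and have the same law.

The next result starts from the usual duality for margins \cite{LS}. It then passes to a densest part of the dual solution, in the spirit of the decompositions in \cite{ABS}.

\begin{proposition}
\label{p:mix}
There is a random pair $(H,X)$, with $H(X)\neq0$ almost surely, for which the following hold.
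\begin{enumerate}[$(i)$]
\item\label{p:mixi} For all real functions $\varphi$ and $\psi$,
$\abs{\EE\, H(X)\varphi(H)\psi(X)}\leq 3N^{-\epsilon/2}\norm{\varphi(H)}_2\norm{\psi(X)}_2$.
\item\label{p:mixii} Let $q\geq2$ and let $t\geq13\epsilon^{-1}\log q$ be even. The density of $(Z_0,Z_t)$ with respect to the product of its marginals has $L^2$ norm at most $N^{1/q}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\gamma_2=\gamma_2(\CC)$. It is the maximum of $\min_{h(x)\neq0}h(x)M_{hx}$ over the positive semidefinite matrices $M$, indexed by the disjoint union of $\CC$ and $\XC$, with diagonal at most $1$. By the minimax theorem and rescaling, there is a probability $\nu$ on $\{(h,x)\mid h(x)\neq0\}$ such that
\[
\sum\nu(h,x)h(x)M_{hx}\leq\frac{\gamma_2}2\Big(\max_hM_{hh}+\max_xM_{xx}\Big)
\]
for every positive semidefinite $M$. A second use of the minimax theorem replaces the two maxima with averages against fixed probabilities $\alpha$ on $\CC$ and $\beta$ on $\XC$. Taking $M$ of rank one and rescaling, we obtain, for all functions $a$ and $b$,
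\begin{equation}
\label{e:dual}
\Big\lvert\sum\nu(h,x)h(x)a(h)b(x)\Big\rvert\leq\gamma_2\norm a_{L^2(\alpha)}\norm b_{L^2(\beta)}.
\end{equation}
Replace $\alpha$ and $\beta$ by their averages with the uniform probabilities, which costs a factor $2$. Set $p=2/(1+\epsilon)$. Since now $\beta\geq1/(2N)$, we have $\norm b_{L^2(\beta)}\leq(2N)^{\epsilon/2}\norm b_{L^p(\beta)}$. Therefore
\begin{equation}
\label{e:dualp}
\Big\lvert\sum\nu(h,x)h(x)a(h)b(x)\Big\rvert\leq3N^{-\epsilon/2}\norm a_{L^2(\alpha)}\norm b_{L^p(\beta)}.
\end{equation}

Choose $a,b\geq0$ with $\norm a_{L^2(\alpha)}=\norm b_{L^p(\beta)}=1$ that maximize $\Lambda=\sum\nu(h,x)a(h)b(x)$. Constant functions show that $\Lambda\geq1$. Let $(H,X)$ have law $\nu(h,x)a(h)b(x)/\Lambda$. By the equality case of H\"older's inequality, its marginals are $a^2\alpha$ and $\mu=b^p\beta$. Applying \eqref{e:dualp} to $a\varphi$ and $b\psi$ gives \ref{p:mixi}, since $p\leq2$. The maximality of $\Lambda$, tested on the same functions, gives
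\[
\EE\,\abs{\varphi(H)\psi(X)}\leq\norm{\varphi(H)}_2\norm{\psi(X)}_p .
\]

Hence the self-adjoint Markov operator $Q\psi(x)=\EE[\psi(Z_3)\mid Z_1=x]$ is a contraction from $L^p(\mu)$ to $L^2(\mu)$. For $r\geq p$ we have $\abs{Q\psi}^{r/p}\leq Q\abs\psi^{r/p}$, so $Q$ is also a contraction from $L^r$ to $L^{(1+\epsilon)r}$. Let $l=\lceil2\epsilon^{-1}\log q\rceil$, so that $(1+\epsilon)^l\geq q$. Then $Q^l$ is a contraction from $L^2$ to $L^q$, and by duality $Q^{2l}$ is a contraction from $L^{q/(q-1)}$ to $L^q$. In particular
\[
\norm{Q^{2l}(1_{\{x\}}/\mu(x))}_q^q\leq1/\mu(x)\qquad\text{whenever }\mu(x)>0 .
\]
Averaging over $x$, the density of $(Z_1,Z_{4l+1})$ has $L^q$ norm at most $N^{1/q}$. Finally $t\geq4l+2$, so $(Z_0,Z_t)$ is obtained from this pair by independent Markov transitions in the two coordinates. Such transitions do not increase the norm of the density, and \ref{p:mixii} follows.
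\end{proof}

\begin{remark}
\label{r:dict}
For dictionary kernels a stronger conclusion follows by interpolation, as in \cite{Pis10}. Average $\alpha$ in \eqref{e:dual} with the first marginal of $\nu$. The bilinear form then has norm at most $2\gamma_2$ on $L^2\times L^2$ and at most $2$ on $L^1\times L^\infty$. By the Riesz--Thorin theorem its norm on $L^{m/(m-1)}\times L^m$ is at most $2\gamma_2^{2/m}$. Summing over the dictionary bounds the margin by $2\gamma_2^{2/m}$. So the kernels of Theorem~\ref{t:lower} are not dictionary kernels when $N$ is large.
\end{remark}

\subsection{Almost convex forms of lower degree}

Fix $(H,X)$ as in Proposition~\ref{p:mix}, and a normalized kernel of order $m$ with margin $\gamma>0$ on $\CC$. Let $T$ be the polar of $\norm\cdot^m$ on $E$. Define
\[
g(h)=\EE[H(X)\Phi(X)\mid H=h]\in E .
\]
Testing against $f_h$ gives $\gamma\leq\norm{g(H)}\leq1$. For even $a$ with $2\leq a\leq m$, set
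\[
w_a=\sup\big\{\abs{\EE\, T(g(H)^a,z_1,\dots,z_{m-a})}~\big\vert~\norm{z_1},\dots,\norm{z_{m-a}}\leq1\big\}.
\]
Then
\begin{equation}
\label{e:ends}
w_m\geq\gamma^m\qquad\text{and}\qquad w_2\leq CN^{-\epsilon}.
\end{equation}
The first bound is clear. For the second, Proposition~\ref{p:mix}\ref{p:mixi} gives $\EE\,\phi(g(H))^2\leq9N^{-\epsilon}\,\EE\,\phi(\Phi(X))^2$ for every linear functional $\phi$. The quadratic form $u\mapsto T(u^2,z^{m-2})$ is a sum of squares of linear functionals. Hence $0\leq\EE\, T(g(H)^2,z^{m-2})\leq CN^{-\epsilon}$ when $\norm z\leq1$, and it remains to polarize in $z$.

We shall pass from $w_2$ to $w_m$ one degree at a time. The next result shows that the first moment that is not yet known to be small is controlled by an almost convex form. The role of divisibility here is classical in the study of smooth norms \cite{Dev}.

\begin{proposition}
\label{p:extract}
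Let $i$ be even with $4\leq i\leq m$, let $0<\eta\leq1$, and suppose that $w_a\leq\eta$ for every even $a<i$. Set $\zeta=\eta^{1/m^3}$. There is a symmetric $i$-linear map $F$ on $E$, of norm at most $1$, such that the following hold for all $u,z$ in the unit ball.
\begin{enumerate}[$(i)$]
\item\label{p:exi} $F(u^{i-2},z^2)\geq-\zeta$.
\item\label{p:exii} $\EE\abs{F(g(H)^a,z^{i-a})}\leq\zeta$ for $2\leq a<i$.
\item\label{p:exiii} $w_i^{m/i}\leq C\big(\abs{\EE\, F(g(H)^i)}+\zeta\big)$.
\end{enumerate}
If $i$ does not divide $m$, one can take $F=0$.
\end{proposition}
\begin{proof}
Let $H_1,H_2,\dots$ be independent copies of $H$ and set
\[
v_l=\varepsilon_lg(H_l),\qquad n=\lfloor\eta^{-1/m}\rfloor,\qquad\tau=n^{-1/i^2}\leq2\zeta,\qquad\Xi=n^{-1/i}\sum_{l=1}^nv_l .
\]
Let $0\leq e\leq m$ and let $z_1,\dots,z_{m-e}$ be in the unit ball. Expand $\EE\, T(\Xi^e,z_1,\dots,z_{m-e})$, and group the terms according to the partition of the first $e$ arguments into blocks that carry the same index $l$. A partition with $b$ blocks has weight $n^{-e/i}\,n(n-1)\cdots(n-b+1)$.

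If some block has odd size, the contribution vanishes. If all sizes are even and one is less than $i$, we condition on the vectors in the other blocks and bound the contribution by $n^{m/2}\eta\leq n^{-1/i}=\tau^i$. If all sizes are at least $i$ and one is larger, then $b\leq(e-1)/i$ and the contribution is again $O(\tau^i)$. Therefore
\begin{equation}
\label{e:expand}
\EE\, T(\Xi^e,z_1,\dots,z_{m-e})=
\begin{cases}
\pi_e\,\EE\, T(v_1^i,\dots,v_{e/i}^i,z_1,\dots,z_{m-e})+O(\tau^i)&\text{if } i\mid e\\
O(\tau^i)&\text{otherwise,}
\end{cases}
\end{equation}
where $\pi_e\geq1$ counts the partitions into blocks of size $i$. In particular $\EE\norm\Xi^m\leq C$. Moreover, Fact~\ref{f:signs} and H\"older's inequality give, for every $a$-linear map $R$ with $2\leq a\leq m$,
\begin{equation}
\label{e:abs}
\EE\abs{R(g(H)^a)}\leq\norm R\,n^{a/i-1}\big(\EE\norm\Xi^m\big)^{a/m}.
\end{equation}
With $a=i$ this yields $w_i^{m/i}\leq C\,\EE\norm\Xi^m$. If $i$ does not divide $m$, the right side is $O(\tau^i)$ by \eqref{e:expand}, and $F=0$ works.

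Suppose that $i$ divides $m$. Define $F_e(z_1,\dots,z_e)=\EE\, T(\Xi^{m-e},z_1,\dots,z_e)$. By \eqref{e:expand}, $\norm{F_e}\leq C$ for every $e$, and $\norm{F_e}\leq C\tau^i$ for $0<e<i$. Convexity of $\norm\cdot^m$ gives
\begin{align*}
0\leq\EE\, T\big((\Xi+\tau u)^{m-2},z^2\big)&=\sum_{e=2}^m\binom{m-2}{e-2}\tau^{e-2}F_e(u^{e-2},z^2)\\
&\leq\binom{m-2}{i-2}\tau^{i-2}F_i(u^{i-2},z^2)+C\tau^{i-1}.
\end{align*}
Thus $F_i(u^{i-2},z^2)\geq-C\tau$. By \eqref{e:abs}, $\EE\abs{F_i(g(H)^a,z^{i-a})}\leq C\tau^i$ for $2\leq a<i$. Comparing the cases $e=m$ and $e=m-i$ of \eqref{e:expand}, we get
\[
\EE\norm\Xi^m=\frac{\pi_m}{\pi_{m-i}}\,\EE\, F_i(g(H)^i)+O(\tau^i).
\]
Hence $F=cF_i$ has the required properties if $c$ is small enough.
\end{proof}

We measure the interaction of $F$ along the chain by
\[
J(1)=\EE\abs{F(g(Z_0)^{i-1},\Phi(Z_1))},\qquad
J(t)=\max_{2\leq a\leq i-2}\EE\abs{F(g(Z_0)^a,g(Z_t)^{i-a})}\quad(t\geq2\text{ even}).
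\]
Almost convexity prevents this interaction from decaying too quickly.

\begin{proposition}
\label{p:double}
Let $F$ and $\zeta$ be as in Proposition~\ref{p:extract}, and let $t\geq1$ be a power of two. Then
\[
J(t)\leq C\max\{\zeta,J(2t)\}^{1/i^3}.
\]
\end{proposition}
\begin{proof}
Let $u_1,\dots,u_i$ be in the unit ball. By Proposition~\ref{p:extract}\ref{p:exi}, there is $C_0$, depending only on $i$, such that
$\theta\mapsto F((\sum_l\theta_lu_l)^i)+C_0\zeta\norm\theta_2^i$
is a convex form on $\R^i$. The added term does not contain the monomial $\theta_1\cdots\theta_i$. So Fact~\ref{f:norm} gives
\begin{equation}
\label{e:holder}
\abs{F(u_1,\dots,u_i)}\leq C\prod_{l=1}^i\big(F(u_l^i)+C_0\zeta\big)^{1/i}.
\end{equation}

Set $\xi=\max\{\zeta,J(2t)\}\leq1$ and $\tau=\xi^{1/i}$. Let $H_1,H_2,\dots$ be conditionally independent copies of $Z_0$ given $Z_t$, and put $v_l=\varepsilon_lg(H_l)$. The form
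\[
f(\theta)=\EE\, F\Big(\Big(\sum_{l=1}^i\theta_lv_l\Big)^i\Big)+C_0\zeta\norm\theta_2^i
\]
is convex and even in each variable. Since $(H_1,H_2)$ has the law of $(Z_0,Z_{2t})$, the monomials of $f$ that involve exactly two variables have coefficients $O(\xi)$. Let $\mathbf e_1,\dots,\mathbf e_i$ be the coordinate vectors. If $\theta_1=0$ and $\norm\theta_\infty\leq\tau$, evenness and convexity yield
\[
0\leq f(\mathbf e_1+\theta)-f(\mathbf e_1)\leq\frac1{i-1}\sum_{l=2}^i\big(f(\mathbf e_1+(i-1)\theta_l\mathbf e_l)-f(\mathbf e_1)\big)\leq C(\xi+\tau^i).
\]
So the polynomial $f(\mathbf e_1+\theta)-f(\mathbf e_1)$ is $O(\tau^i)$ on $[-\tau,\tau]^{i-1}$, and its coefficients of degree $e$ are $O(\tau^{i-e})$. Thus every monomial of $f$ that involves $\theta_1$ and another variable has coefficient $O(\tau)$. By exchangeability,
\[
\abs{\EE\, F(v_{l_1},\dots,v_{l_i})}\leq C\tau\qquad\text{unless } l_1=\dots=l_i .
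\]
Let $n=\lfloor\tau^{-1/i}\rfloor$ and $S=\frac1n\sum_{l\leq n}v_l$. Since $\zeta\leq\tau\leq n^{-i}$, we obtain
\begin{equation}
\label{e:star}
\EE\, F(S^i)+C_0\zeta\leq n^{1-i}+C\tau\leq Cn^{1-i}.
\end{equation}

Now let $y$ be a function of $Z_t$ with values in the unit ball, and let $2\leq a\leq i-1$. Apply Fact~\ref{f:signs} conditionally on $Z_t,H_1,\dots,H_n$. It gives vectors $S_1,\dots,S_a$, each distributed as $S$, such that
\[
n^{1-a}\,\EE\abs{F(g(Z_0)^a,y^{i-a})}=\EE\, F(S_1,\dots,S_a,y^{i-a})\leq Cn^{(1-i)a/i}.
\]
The inequality follows from \eqref{e:holder}, \eqref{e:star} and H\"older's inequality. Hence
\[
\EE\abs{F(g(Z_0)^a,y^{i-a})}\leq Cn^{a/i-1}\leq Cn^{-1/i}\leq C\xi^{1/i^3}.
\]
Take $y=\Phi(Z_1)$ if $t=1$, and $y=g(Z_t)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\kappa(i)$ be defined as in \eqref{e:kappa}, with the sum restricted to the divisors not exceeding $i$. We prove by induction on even $i\leq m$ that
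\begin{equation}
\label{e:ind}
\max\{w_2,w_4,\dots,w_i\}\leq CN^{-c\,\epsilon^{\kappa(i)}}.
\end{equation}
The case $i=2$ is in \eqref{e:ends}. Let $i\geq4$. Apply Proposition~\ref{p:extract}, taking for $\eta$ the minimum of $1$ and the bound \eqref{e:ind} for $i-2$. Then $\zeta\leq CN^{-\beta}$, where $\beta=c\,\epsilon^{\kappa(i-2)}\leq1$. If $i$ does not divide $m$, then $F=0$ and \eqref{e:ind} follows from Proposition~\ref{p:extract}\ref{p:exiii}.

Suppose that $i$ divides $m$. Let $q=4/\beta$, and let $t=2^l$ be the least power of two with $t\geq13\epsilon^{-1}\log q$. Since $\log q\leq C/\epsilon$, we have $t\leq C\epsilon^{-2}$. The functions $\abs{F(g(h)^a,g(h')^{i-a})}$ are bounded by $1$. By Proposition~\ref{p:extract}\ref{p:exii}, they have mean at most $\zeta$ when $h$ and $h'$ are independent copies of $H$. So Proposition~\ref{p:mix}\ref{p:mixii} and the Cauchy--Schwarz inequality give
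\[
J(t)\leq N^{\beta/4}\zeta^{1/2}\leq CN^{-\beta/4}.
\]
We now apply Proposition~\ref{p:double} $l$ times. The constants accumulate to at most $C^{1+i^{-3}+i^{-6}+\cdots}\leq C^2$, and therefore
\[
J(1)\leq CN^{-\beta\, i^{-3l}/4},\qquad\text{where}\quad i^{-3l}=t^{-3\log_2i}\geq c\,\epsilon^{6\log_2i}.
\]
By the definition of $g$,
\[
\abs{\EE\, F(g(H)^i)}=\abs{\EE\, H(X)F(g(H)^{i-1},\Phi(X))}\leq J(1).
\]
Proposition~\ref{p:extract}\ref{p:exiii} now gives \eqref{e:ind}.

For $i=m$, \eqref{e:ind} and \eqref{e:ends} prove \eqref{e:upper}. Solving that inequality for $\epsilon$ gives \eqref{e:upper2}.
\end{proof}

\section{Tensor kernels on graphs of large girth}
\label{sec:lower}

In this section we prove Theorem~\ref{t:lower}. Let $k\geq2$ and let $G$ be a $d$-regular bipartite graph of girth greater than $4k$, with points $\XC$ and lines $\LC$. The constants below depend on neither $d$ nor $k$, and $\norm\cdot$ now denotes the Euclidean norm on $\R^\XC$.

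We want a convex form that is bounded on the vectors $\delta_x$ and dominates every sum $\sum_{x\in\ell}u_x$. Adding up powers of these sums would count each point $d$ times. We remove the contribution of single points from each line, which destroys convexity. We then restore convexity by letting nearby vertices interact. The interaction is cut off at distance $2k$, and the square of a form of half the degree absorbs the error.

\subsection{Two estimates}

Write $\abs{pq}$ for the distance between vertices $p$ and $q$. A nonbacktracking path of length at most $2k$ is the unique geodesic between its ends. Let $\NC$ be the set of ordered pairs of distinct vertices such that
\[
\abs{pq}+1_\LC(p)+1_\LC(q)\leq2k .
\]
Let $\omega=(\omega_{pq})$ be a family of numbers indexed by the oriented edges. For $(p,q)\in\NC$ we let $\omega_{pq}$ denote its value on the first edge of the geodesic from $p$ to $q$. We also set
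\[
\abs\omega_p^2=\min_{y\in\R}\Big(y^2+\sum_{q\sim p}(\omega_{pq}-y)^2\Big).
\]
The first estimate combines Haagerup's positive definite kernel on trees \cite{Haa} with Maurey's sampling argument \cite{Pis81}. It is proved in the appendix.

\begin{proposition}
\label{p:graph}
Let $n\geq2$ be an integer and let $\lambda=n^{-10/k}/64$. Then, for every $\omega$,
\[
Q(\omega):=\sum_{(p,q)\in\NC}\lambda^{\abs{pq}}\omega_{pq}\omega_{qp}\geq-8\sum_p\abs\omega_p^2-\frac8n\Big(\sum_p\abs\omega_p\Big)^2 .
\]
\end{proposition}

Next fix $u,v\in\R^\XC$. Dots denote derivatives at $u$ in the direction $v$. On each line $\ell$, let $x_\ell$ be a point that maximizes $\abs{u_x}$, with ties broken by a fixed order. This point is held fixed when we differentiate. We use the following quantities, whose dependence on $\ell$ is left implicit:
\begin{gather*}
t=\sum_{x\in\ell}u_x,\qquad a=u_{x_\ell},\qquad b=t-a,\qquad b_x=t-u_x\quad(x\in\ell),\\
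\rho^2=\sum_{x\in\ell}u_x^2,\qquad\sigma^2=\sum_{x\in\ell}v_x^2,\qquad\rho_0^2=\rho^2-a^2,\qquad\sigma_0^2=\sigma^2-\dot a^2,\qquad
\Delta=\sum_{\substack{x,y\in\ell\\x\neq y}}u_x^2v_y^2 .
\end{gather*}
We have $\Delta=\sum_yv_y^2(\rho^2-u_y^2)$, and $u_y^2\leq\rho^2/2$ for $y\neq x_\ell$. Therefore
\begin{equation}
\label{e:Delta}
\rho_0^2\sigma^2\leq\Delta\leq\rho^2\sigma^2\qquad\text{and}\qquad\rho^2\sigma_0^2\leq2\Delta .
\end{equation}
For even $j\geq2$ set $R_j=b^{j-2}(\dot b^2+\sigma^2)$, with the convention $0^0=1$. When passing from degree $j$ to degree $m=2j$ we also use
\[
U=\rho^{m-4}\rho_0^2\,\dot b^2,\qquad B=\sum_{x\in\ell}u_x^j\,b_x^{j-2}\,\dot b_x^2,\qquad D=\rho^{m-4}\Delta .
\]
Two distinct points lie on at most one line, so
\begin{equation}
\label{e:D}
\sum_\ell D\leq\norm u^{m-2}\norm v^2 .
\end{equation}
The second estimate, also proved in the appendix, concerns a single line.

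\begin{proposition}
\label{p:local}
Let $j\geq2$ be even and let $m=2j$. For every line $\ell$ there is a form $L_\ell$ of degree $m$ in the variables $(u_x)_{x\in\ell}$ that vanishes at every $\delta_x$ and satisfies, for all $u$ and $v$,
\[
\ddot L_\ell\geq R_m+U-C_L(B+D),
\]
where $C_L$ depends only on $m$.
\end{proposition}

\subsection{Doubling the order}

Let $\Gamma\geq2$. We say that a form $P$ of even degree $j$ on $\R^\XC$ is \emph{$\Gamma$-admissible} if $P(\delta_x)\leq\Gamma$ for every $x$ and
\begin{equation}
\label{e:adm}
(\forall\,u,v\in\R^\XC)\qquad\ddot P\geq\norm u^{j-2}\norm v^2+\sum_\ell R_j .
\end{equation}
Such a form is convex. Taking $v=u$ shows that
\begin{equation}
\label{e:adm2}
j^2P(u)\geq\norm u^j+\sum_\ell b^{j-2}(b^2+\rho^2).
\end{equation}
The following is the main step of the construction.

\begin{proposition}
\label{p:step}
If there is a $\Gamma$-admissible form $P$ of degree $j$, then there is a $C\Gamma^{40/k}$-admissible form of degree $m=2j$.
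\end{proposition}
\begin{proof}
Let $n=\lceil\Gamma^2\rceil$, let $\lambda$ be as in Proposition~\ref{p:graph}, and let $A\geq1$ satisfy $\lambda A^j\geq64\cdot5^j$. The value of $A$ is fixed at the end. To the two orientations of an edge $x\in\ell$ we attach the linear forms
\[
z_{x\ell}=Au_x\qquad\text{and}\qquad z_{\ell x}=b_x=\sum_{y\in\ell\setminus\{x\}}u_y .
\]
We extend this notation to $\NC$ as above and define
\[
\Pi(u)=\sum_{(p,q)\in\NC}\lambda^{\abs{pq}}z_{pq}^j\,z_{qp}^j .
\]
The forms $z_{pq}$ and $z_{qp}$ involve disjoint sets of variables, so $\Pi(\delta_x)=0$ for every $x$. Differentiating twice gives
\begin{equation}
\label{e:Pi}
\ddot\Pi=2j(j-1)V+2j^2Q(\omega),\qquad
V=\sum_{(p,q)\in\NC}\lambda^{\abs{pq}}z_{pq}^{j-2}\dot z_{pq}^2\,z_{qp}^j,\qquad\omega_{pq}=z_{pq}^{j-1}\dot z_{pq}.
\end{equation}
All terms of $V$ are nonnegative. The pairs $(\ell,x)$ with $x\in\ell$ alone give $V\geq\lambda A^j\sum_\ell B$.

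\emph{Step 1: lines dominated by one point.} Call $\ell$ \emph{passive} if $\abs b\leq3\abs a$. In that case $\abs{b_x}\leq5\abs a$ for every $x\in\ell$. Let $\tilde\omega$ be obtained from $\omega$ by putting zero on the oriented edges $(\ell,x)$ with $\ell$ passive and $x\neq x_\ell$. Let $\NC_0$ be the set of pairs $(\ell,q)\in\NC$ whose geodesic starts with such an edge. Then
\begin{align*}
\abs{Q(\omega)-Q(\tilde\omega)}&\leq2\sum_{(\ell,q)\in\NC_0}\lambda^{\abs{\ell q}}\abs{\omega_{\ell q}\omega_{q\ell}}\\
&\leq\sum_{(\ell,q)\in\NC_0}\lambda^{\abs{\ell q}}\Big(\frac18z_{\ell q}^{j-2}\dot z_{\ell q}^2\,z_{q\ell}^j+8z_{q\ell}^{j-2}\dot z_{q\ell}^2\,z_{\ell q}^j\Big).
\end{align*}
If $(\ell,q)\in\NC_0$, the geodesic from $q$ to $\ell$ extends to $x_\ell$ without backtracking. Hence $(q,x_\ell)\in\NC$, this pair determines $\ell$, and $z_{qx_\ell}=z_{q\ell}$. Moreover $z_{\ell q}^j\leq(5/A)^jz_{x_\ell q}^j$. It follows that
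\[
\abs{Q(\omega)-Q(\tilde\omega)}\leq\Big(\frac18+\frac{8\cdot5^j}{\lambda A^j}\Big)V\leq\frac V4 .
\]
Since $2j(j-1)-j^2/2\geq1$, we derive from \eqref{e:Pi} that
\begin{equation}
\label{e:Pi2}
\ddot\Pi\geq\lambda A^j\sum_\ell B+2j^2Q(\tilde\omega).
\end{equation}

\emph{Step 2: the size of $\tilde\omega$.} At a point $x$, all outgoing values coincide, so $\abs{\tilde\omega}_x\leq A^j\abs{u_x}^{j-1}\abs{v_x}$. At a passive line only one value remains, so $\abs{\tilde\omega}_\ell^2\leq b^{m-2}\dot b^2\leq R_m$. At any other line we have $\abs t,\abs{b_x}\leq2\abs b$, and hence
\[
\abs{b_x^{j-1}\dot b_x-t^{j-1}\dot t}\leq C\big(\abs b^{j-2}\abs{u_x}\abs{\dot t}+\abs b^{j-1}\abs{v_x}\big).
\]
We choose $y=t^{j-1}\dot t$ in the definition of $\abs{\tilde\omega}_\ell$ and use $\dot t^2\leq2(\dot b^2+\sigma^2)$. This shows that, for every line,
\begin{equation}
\label{e:omega}
\abs{\tilde\omega}_\ell^2\leq Cb^{m-4}(b^2+\rho^2)(\dot b^2+\sigma^2)=Cb^{j-2}(b^2+\rho^2)R_j .
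\end{equation}
The Cauchy--Schwarz inequality, \eqref{e:adm} and \eqref{e:adm2} now give
\begin{equation}
\label{e:l1}
\Big(\sum_p\abs{\tilde\omega}_p\Big)^2\leq CA^mP\ddot P .
\end{equation}
If $\ell$ is passive or $\rho\leq\abs b$, then $\abs{\tilde\omega}_\ell^2\leq CR_m$. Otherwise $\rho>\abs b>3\abs a$, so $\rho^2\leq2\rho_0^2$, and \eqref{e:omega} and \eqref{e:Delta} give $\abs{\tilde\omega}_\ell^2\leq C(U+D)$. Using \eqref{e:D}, we obtain
\begin{equation}
\label{e:l2}
\sum_p\abs{\tilde\omega}_p^2\leq CA^m\norm u^{m-2}\norm v^2+C\sum_\ell(R_m+U).
\end{equation}

\emph{Step 3: the new form.} By \eqref{e:Pi2}, \eqref{e:l1}, \eqref{e:l2} and Proposition~\ref{p:graph},
\[
\ddot\Pi\geq\lambda A^j\sum_\ell B-C_1\Big(\sum_\ell(R_m+U)+A^m\norm u^{m-2}\norm v^2+\frac{A^m}nP\ddot P\Big),
\]
where $C_1$ depends only on $m$. Fix $A$ by $\lambda A^j=\max\{64\cdot5^j,(C_1+1)C_L\}$, and set
\[
\widehat P=\Pi+(C_1+1)\sum_\ell L_\ell+C_2A^m\Big(\norm u^m+\frac{P^2}n\Big).
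\]
The second derivatives of $\norm u^m$ and $P^2$ are at least $\norm u^{m-2}\norm v^2$ and $P\ddot P$, respectively. By Proposition~\ref{p:local} and \eqref{e:D}, $\widehat P$ satisfies \eqref{e:adm} in degree $m$ when $C_2=(C_1+1)(C_L+1)$. Finally,
\[
\widehat P(\delta_x)\leq2C_2A^m\leq C\lambda^{-2}\leq C\Gamma^{40/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $d$ be as in Fact~\ref{f:lps}, let $k=\lceil(\log d)^{1/(s-1)}\rceil\geq2$, and let $G$ be the corresponding graph. Since $R_2\leq d\sigma^2$ and $\sum_\ell\sigma^2=d\norm v^2$, the form $d^2\norm u^2$ is $d^2$-admissible. Applying Proposition~\ref{p:step} $s-1$ times, we get a $\Gamma$-admissible form $P$ of degree $m=2^s$ with
\[
\log\Gamma\leq C+Ck^{1-s}\log d\leq C .
\]
Let $K$ be the normalized tensor kernel defined by
\[
\KKK[u]=\frac1{\Gamma+1}\Big(P(u)+\Big(\sum_xu_x\Big)^m\Big).
\]
By \eqref{e:adm2}, $\abs t\leq\abs a+\abs b\leq CP(u)^{1/m}$ on every line. Hence
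\[
\Big\lvert\sum_xh_\ell(x)u_x\Big\rvert=\Big\lvert2t-\sum_xu_x\Big\rvert\leq C\,\KKK[u]^{1/m},
\]
that is, $\norm{h_\ell}_K\leq C$. In particular $\gamma_m(\CC_G)\geq c$. On the other hand, $\gamma_2(\CC_G)\leq2/\sqrt d\leq d^{-c}$ by \eqref{e:spectral}, and $\log N\leq7k\log d\leq14(\log d)^{s/(s-1)}$. This gives the stated bound on $\gamma_2$, and $N\to+\infty$ with $d$.
\end{proof}

\section{Conclusion}
\label{sec:con}

We have compared tensor kernels of every order with matrix kernels and with one another, assuming only the convexity that the kernel trick requires. No fixed order removes an exponential limitation of matrix kernels. Within that limit, higher orders keep adding power, and for order $2^s$ the largest advantage at constant margin lies between $\exp(c(\log N)^{1-1/s})$ and $\exp(C(\log N)^{1-1/(4s^2)})$. By Remark~\ref{r:dict}, this advantage is available only to kernels that do not come from a dictionary. We have not determined the exact exponent. Moreover, the simulation theorem concerns margins: it does not say whether the simulating kernel can be evaluated efficiently, or whether it approximates real-valued functions uniformly.

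\appendix
\section{Proofs of section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{p:graph}]
Put $\mu=\sqrt\lambda\leq1/8$, and let $y_p$ attain the minimum that defines $\abs\omega_p$. Note that $\abs{\omega_{pq}}\leq\sqrt2\abs\omega_p$.

\emph{Step 1: trees.} Let $\mathcal T$ be a subtree of $G$ of diameter less than $k$. We claim that
\begin{equation}
\label{e:tree}
\sum_{p,q\in\mathcal T,\ p\neq q}\mu^{\abs{pq}}\omega_{pq}\omega_{qp}\geq-2\sum_{p\in\mathcal T}\abs\omega_p^2 .
\end{equation}
If each edge of $\mathcal T$ is kept independently with probability $\mu$, then $\mu^{\abs{pq}}$ is the probability that $p$ and $q$ lie in the same component. So there are unit vectors $\psi_p$ with $\pair{\psi_p}{\psi_q}=\mu^{\abs{pq}}$. For adjacent $p,q\in\mathcal T$ put
\[
\psi_{pq}=\frac{\mu}{1-\mu^2}(\psi_q-\mu\psi_p).
\]
Then $\pair{\psi_{pq}}{\psi_o}=\mu^{\abs{po}}$ if the geodesic from $p$ to $o$ passes through $q$, and $\pair{\psi_{pq}}{\psi_o}=0$ otherwise. In particular, for fixed $p$, the vectors $\psi_p$ and $\psi_{pq}$ are pairwise orthogonal and have norm at most $1$. Define
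\[
\xi_p=y_p\psi_p+\sum_{q\in\mathcal T,\ q\sim p}(\omega_{pq}-y_p)\psi_{pq}.
\]
Then $\norm{\xi_p}\leq\abs\omega_p$, $\pair{\xi_p}{\psi_p}=y_p$, and $\pair{\xi_p}{\psi_o}=\mu^{\abs{po}}\omega_{po}$ for $o\neq p$.

Let $q\neq p$. The vector $\xi_q$ is a combination of the $\psi_o$ with $\abs{qo}\leq1$. Each of these, except $\psi_p$ if it occurs, is orthogonal to $\xi_p-\omega_{pq}\psi_p$. Hence
\[
\pair{\xi_p}{\xi_q}=\mu^{\abs{pq}}\omega_{pq}\omega_{qp}-1_{\{p\sim q\}}\frac\mu{1-\mu^2}(\omega_{pq}-y_p)(\omega_{qp}-y_q).
\]
The absolute values of the last terms sum to at most $\sum_p\abs\omega_p^2$. Expanding $\norm{\sum_p\xi_p}^2\geq0$ proves \eqref{e:tree}.

\emph{Step 2: small supports.} Suppose that $\abs\omega_p=0$ outside a set $W$ of at most $n$ vertices. Let $G'$ be the union of $W$ and of the geodesics of length at most $2k$ between its elements. This graph has at most $kn^2$ vertices, and therefore at most $k^2n^4$ paths of length $k$. Keep each edge of $G'$ independently with probability $\mu$. The probability that some path of length $k$ is kept is at most
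\[
k^2n^4\mu^k=k^28^{-k}/n\leq1/n .
\]
Let $Y$ be the sum of $\mu^{\abs{pq}}\omega_{pq}\omega_{qp}$ over the pairs in $\NC$ whose geodesic is kept. Then $\EE\, Y=Q(\omega)$. If no path of length $k$ is kept, the components are trees of diameter less than $k$, and all pairs of distinct vertices within a component belong to $\NC$. In that case $Y\geq-2\sum_p\abs\omega_p^2$ by \eqref{e:tree}. In every case $Y\geq-2(\sum_p\abs\omega_p)^2\geq-2n\sum_p\abs\omega_p^2$. Therefore
\begin{equation}
\label{e:sparse}
Q(\omega)\geq-4\sum_p\abs\omega_p^2 .
\end{equation}

\emph{Step 3: sampling.} Let $\omega\neq0$ be arbitrary, and set $\Lambda=\sum_p\abs\omega_p$ and $\pi_p=\abs\omega_p/\Lambda$. Draw $n$ independent vertices with law $\pi$, and let $n_p$ be the number of occurrences of $p$. Put $\hat\omega_{pq}=\omega_{pq}n_p/(n\pi_p)$, with $\hat\omega_{pq}=0$ if $\pi_p=0$. The moments of the multinomial law give
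\[
\EE\, Q(\hat\omega)=\Big(1-\frac1n\Big)Q(\omega)\qquad\text{and}\qquad
\EE\sum_p\abs{\hat\omega}_p^2\leq\sum_p\abs\omega_p^2+\frac{\Lambda^2}n .
\]
Apply \eqref{e:sparse} to $\hat\omega$, take expectations, and use $n\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:local}]
Below, $\delta\in\left]0,1\right[$ is a small parameter. The constants $C_\delta$ may depend on it, and the constants $C$ do not. Define
\[
\Theta(a,b)=b^m+mab^{m-1}+\Big(\binom m2+1\Big)a^2b^{m-2},\qquad
L_0=t^m+\sum_{x\in\ell}\big(\Theta(u_x,b_x)-t^m\big).
\]
By the binomial theorem, $\Theta(y,t-y)-t^m=y^2t^{m-2}+\sum_{i=3}^mc_iy^it^{m-i}$, with real coefficients $c_i$ that depend only on $m$. Separating the term $x=x_\ell$, we get
\begin{equation}
\label{e:L0}
L_0=\Theta(a,b)+t^{m-2}p_2+\sum_{i=3}^mc_it^{m-i}p_i,\qquad p_i=\sum_{x\in\ell\setminus\{x_\ell\}}u_x^i .
\end{equation}
In particular $L_0(\delta_x)=0$. We have
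\[
\abs{p_i}\leq\rho^{i-2}\rho_0^2,\qquad\abs{\dot p_i}\leq C\rho^{i-2}\rho_0\sigma_0,\qquad\abs{\ddot p_i}\leq C\rho^{i-2}\sigma_0^2,\qquad\ddot p_2=2\sigma_0^2 .
\]
Let $M=\abs b+\rho$, so that $\abs t\leq M$ and $\abs{t^{m-2}-b^{m-2}}\leq CM^{m-3}\rho$. Differentiating \eqref{e:L0} twice gives
\[
\ddot L_0\geq b^{m-2}\big(m(m-1)\dot t^2+2\sigma^2\big)-C(I_1+I_2),
\]
where
\begin{align*}
I_1&=\abs a\abs b^{m-3}\abs{\dot b}\big(\abs{\dot a}+\abs{\dot b}\big)+a^2b^{m-4}\dot b^2,\\
I_2&=M^{m-3}\rho\,\sigma_0^2+M^{m-3}\rho_0\sigma_0\abs{\dot t}+M^{m-4}\rho_0^2\,\dot t^2 .
\end{align*}
The main term is at least $\frac23R_m$, because $\dot b^2\leq2\dot t^2+2\sigma^2$.

If $\abs a\leq\delta\abs b$, then $I_1\leq C\delta R_m$. Otherwise, the arithmetic--geometric mean inequality gives
\[
I_1\leq\delta R_m+C_\delta a^2b^{m-4}\dot b^2\leq\delta R_m+C_\delta a^jb^{j-2}\dot b^2\leq\delta R_m+C_\delta B .
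\]
If $\rho\leq\delta\abs b$, then $I_2\leq C\delta R_m$. Otherwise $M\leq C_\delta\rho$, and by \eqref{e:Delta}
\[
I_2\leq C_\delta\rho^{m-4}\big(\rho^2\sigma_0^2+\rho_0^2\,\dot t^2\big)\leq C_\delta(U+D).
\]
Choosing $\delta$ small, we find $C_0$, depending only on $m$, such that
\begin{equation}
\label{e:L0b}
\ddot L_0\geq\frac12R_m-C_0(U+B+D).
\end{equation}
It remains to deal with $U$.

Suppose first that $m=4$. For $x\neq x_\ell$ we have $\dot b=\dot b_x+v_x-\dot a$, so $\dot b^2\leq3\dot b_x^2+3\sigma^2$. Multiplying by $u_x^2$ and summing gives $U\leq3B+3D$. Hence $L_\ell=2L_0$ works.

Suppose now that $m\geq8$. Let $W_0=\sum_{x,y\in\ell,\,x\neq y}u_x^2u_y^2$ and $W=\rho^{m-6}W_0$. Then $W$ is a form of degree $m-2$ that vanishes at every $\delta_x$. By direct computation and the Cauchy--Schwarz inequality,
\[
\rho^2\rho_0^2\leq W_0\leq2\rho^2\rho_0^2,\qquad\dot W_0^2\leq16W_0\Delta,\qquad\abs{\ddot W_0}\leq12\Delta .
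\]
Also $\sigma^2W_0\leq2\rho^2\Delta$ by \eqref{e:Delta}. The product rule then gives $\dot W^2\leq CW\rho^{m-6}\Delta$ and $\abs{\ddot W}\leq C\rho^{m-6}\Delta$. So the form $L_1=t^2W$ satisfies
\[
\ddot L_1=2\dot t^2W+4t\dot t\,\dot W+t^2\ddot W\geq\dot t^2W-Ct^2\rho^{m-6}\Delta .
\]
Here $\dot t^2W\geq\rho^{m-4}\rho_0^2(\dot b^2/2-\dot a^2)\geq U/2-D$. If $\rho\leq\delta\abs b$, then
\[
t^2\rho^{m-6}\Delta\leq4b^2\rho^{m-4}\sigma^2\leq4\delta R_m ,
\]
and otherwise $t^2\rho^{m-6}\Delta\leq C_\delta D$. Thus, for every $\delta$,
\[
\ddot L_1\geq U/2-C\delta R_m-C_\delta D .
\]
Take $L_\ell=4L_0+(8C_0+2)L_1$ and choose $\delta$ so that $(8C_0+2)C\delta\leq1$. The statement follows from \eqref{e:L0b}.
\end{proof}

\end{document}
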